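# Distance Estimates for Surrogate Subspace Correction Methods without Positive Definiteness

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

Subspace correction methods for total variation (TV) minimization go back to [7, 8]. They decrease the energy, but since the total variation is neither smooth nor additive, they may stall away from every minimizer [15]. Convergence to a minimizer is known for methods built on the dual problem [10, 15] and under additional conditions on the splitting [18]. For the primal methods one relies on the a posteriori estimates of Hintermüller and Langer [11, 12]; see [14] for a recent account. These concern a functional with an $\ell^1$-term involving an operator $S$, a quadratic term involving an operator $T$, and a regularizer $\varphi(|\nabla u|)$; see (1) below. The main theorem of [12] bounds the distance from an accumulation point to the minimizer by a multiple of a Lagrange multiplier, provided that $T^*T$ has condition number less than 2. For other $T$ its estimates give no more than boundedness (Remark 1).

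In this paper we obtain multiplier estimates for singular $T$, for the same algorithms and in the same finite dimensional setting.

- For the total variation the distance to the set of minimizers is bounded linearly by the multiplier, for all $S$ and $T$ that make the functional coercive. The constant depends on the data. We also characterize the functions $\varphi$, positive on $(0,\infty)$, for which this is true (Theorem 1 and Example 3).
- Our main result, Theorem 2, gives an estimate that holds for all data at once. For the total variation and almost every pair $(S,T)$ with any given positive total number of rows, the minimizer is always unique, and the estimate is linear with a constant that depends on the data only through a bound on the initial energy. There are versions for general $\varphi$. The exceptional set of operators cannot be dropped (Example 3).
- If $\ker S\cap\ker T=\{0\}$, then for arbitrary $\varphi$, given data and most weightings of the $\ell^1$-term, a linear estimate holds with an explicit constant (Theorem 3).

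As in [12], we do not assert that the multipliers vanish in the limit.

For fixed data we follow the approach to error bounds through Hoffman's lemma; see [4, 20], and [6, 17] for group norms when the minimizer is unique. The results closest to Theorem 2 that we know are [19] and [3]. In [19] uniqueness for all data is proved for almost every operator when the regularizer is a polyhedral norm; a geometric precursor is [5]. In [3] Sard's theorem yields quadratic growth for almost every perturbation of a semialgebraic problem. Theorem 2 needs no polyhedrality and is uniform in the data.

## 2 Notations

Let $\Omega=\{1,\dots,N\}^2$ and $H=\mathbb R^\Omega$. The step-size of [12] is normalized to 1, which only rescales $\varphi$ and the functional. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for Euclidean scalar products and norms, $z\cdot z'$ and $|z|$ in $\mathbb R^2$, and $1_A$ for a characteristic function. The gradient $\nabla$ consists of forward differences, a difference that leaves $\Omega$ being zero. Its kernel consists of the constants, and $\|\nabla\|^2\le 8$.

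As in [12], $\varphi:[0,\infty)\to[0,\infty)$ is convex with $\varphi(0)=0$, and $\varphi(t)-ct$ is bounded for some $c>0$. In particular $\varphi$ is Lipschitz. For $\lambda\ge0$ let $I_\lambda$ be the interval of minimizers of $\varphi(t)-\lambda t$ on $[0,\infty)$. If $I_\lambda\neq\emptyset$, put
$$B_\lambda(t)=\varphi(t)-\lambda t-\min_{t'\ge0}(\varphi(t')-\lambda t').$$
A vector $p$ is a subgradient of $\varphi(|\cdot|)$ at $z\in\mathbb R^2$ if and only if $p\cdot z=|p||z|$ and $|z|\in I_{|p|}$. Some statements use one of the following conditions, where $q\ge2$.

**(G$_q$)** Whenever $I_\lambda\ne\emptyset$ and $R>0$, there is $c>0$ with $B_\lambda(t)\ge c\operatorname{dist}(t,I_\lambda)^q$ on $[0,R]$.

**(P)** Finitely many break points $0=t_0<t_1<\dots$ divide $(0,\infty)$ into open intervals, on each of which $\varphi$ is either affine or $C^2$ with $\varphi''>0$.

The total variation $\varphi(t)=t$, the Huber function and $\sqrt{1+t^2}-1$ satisfy both (G$_2$) and (P).

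We use two classical results.

*Hoffman's lemma* [13]. Let $A_j$ be finitely many affine maps and $P_j$ polyhedra such that $P=\{u: A_ju\in P_j\text{ for all }j\}$ is nonempty. Then there is $C$ with $\operatorname{dist}(u,P)\le C\sum_j\operatorname{dist}(A_ju,P_j)$ for all $u$.

*Transversality theorem* [9, Chapter 2, §3]. Let $\Sigma$ be a smooth manifold, $\Theta$ an open subset of a Euclidean space, and $F:\Sigma\times\Theta\to H$ a smooth map whose differential is onto at each of its zeros. Then for almost every $\theta\in\Theta$ the differential of $F(\cdot,\theta)$ is onto at each of its zeros.

## 3 Subspace Correction Approaches

We consider
$$J(u)=\alpha_S\|Su-g_S\|_1+\alpha_T\|Tu-g_T\|^2+\sum_{x\in\Omega}\varphi(|\nabla u(x)|),\tag{1}$$
where $S:H\to\mathbb R^{m_S}$ and $T:H\to\mathbb R^{m_T}$ are linear and $\alpha_S,\alpha_T>0$. Operators with fewer than $N^2$ rows become operators on $H$, as in [12], by adding zero rows. Either data term may be absent, that is, $m_S=0$ or $m_T=0$. For $\alpha_T=0$ see Remark 4. We assume that $J$ is coercive and denote its set of minimizers by $U^*$.

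Let $H=V_1+\dots+V_D$, let $\delta>\|T\|^2$, and put $M=\alpha_T(\delta I-T^*T)$. The local solver $\mathcal S_i$ maps $a_0$ to the result of a fixed positive number of surrogate steps
$$a_{\ell+1}=\arg\min_{u\in a_\ell+V_i}\ J(u)+\langle M(u-a_\ell),u-a_\ell\rangle.\tag{2}$$
Starting from any $u^{(0)}\in H$, the alternating algorithm is
$$v_0^{(n)}=u^{(n)},\qquad v_i^{(n)}=\mathcal S_i(v_{i-1}^{(n)}),\qquad u^{(n+1)}=v_D^{(n)},\tag{3}$$
and the parallel algorithm is
$$v_i^{(n)}=\mathcal S_i(u^{(n)}),\qquad u^{(n+1)}=\frac1D\sum_{i=1}^Dv_i^{(n)}.\tag{4}$$
For $D=2$ these are the algorithms (4) and (5) of [12], written for the sums of the components.

Let $a_i^{(n)}$ be the inner iterate preceding $v_i^{(n)}$. By optimality in (2) there is a Lagrange multiplier $\eta_i^{(n)}\in V_i^\perp$ with
$$\xi_i^{(n)}:=-\eta_i^{(n)}-2M(v_i^{(n)}-a_i^{(n)})\in\partial J(v_i^{(n)}).\tag{5}$$
It need not be unique. Our estimates hold for every choice.

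### 3.1 Convergence Properties

The first proposition repeats the descent argument of [8, 12] and identifies the limiting multipliers as subgradients of $J$ itself.

**Proposition 1.** *For (3) and (4) the following hold.*

1. *The energies $J(u^{(n)})$ are nonincreasing, and $(u^{(n)})_n$ and $(\eta_i^{(n)})_n$ are bounded.*
2. *If $u^{(n)}\to u^{(\infty)}$ and $\eta_i^{(n)}\to\eta_i^{(\infty)}$, $i=1,\dots,D$, along a subsequence, then $-\eta\in\partial J(u^{(\infty)})$ for every $\eta$ in the convex hull of the $\eta_i^{(\infty)}$.*

*Proof.* A step (2) with increment $d$ decreases $J$ by at least $\langle Md,d\rangle$, and $M$ is positive definite. We sum over the steps, using convexity of $J$ for the average in (4). It follows that all iterates stay in the bounded set $\{J\le J(u^{(0)})\}$, that the energies $J(u^{(n)})$ do not increase, and that the increments tend to zero. Both assertions now follow from (5), since $\partial J$ is bounded on bounded sets, has closed graph and has convex values. $\square$

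From now on $u^{(\infty)}$ and $\eta_i^{(\infty)}$ are such limits, $\bar\eta$ is the shortest vector in the convex hull of the $\eta_i^{(\infty)}$, and
$$\varepsilon:=\|\bar\eta\|,\qquad \Delta:=J(u^{(\infty)})-\min J.$$
The quantity used in [12] is $\|\hat\eta\|=\min_i\|\eta_i^{(\infty)}\|$, so $\varepsilon\le\|\hat\eta\|$.

By the sum and chain rules, $\xi\in\partial J(u)$ if and only if
$$\xi=F(s,r,p):=\alpha_SS^*s+T^*r+\nabla^*p,\tag{6}$$
where $s_j$ is a subgradient of $|\cdot|$ at $(Su-g_S)_j$, $r=2\alpha_T(Tu-g_T)$, and $p(x)$ is a subgradient of $\varphi(|\cdot|)$ at $\nabla u(x)$. We call $(s,r,p)$ a *dual triple* for $(u,\xi)$. For the total variation we associate with it the nonnegative quadratic forms
$$Q_s(v)=\alpha_S\sum_j(1-s_j^2)(Sv)_j^2,\qquad Q_p(v)=\sum_x\big(|\nabla v(x)|^2-(p(x)\cdot\nabla v(x))^2\big).$$
Similar weights occur in the Newton method of [1].

**Proposition 2.** *Let $(s,r,p)$ be a dual triple for $(u,\xi)$. Let $u'\in H$, $y=Su'-g_S$ and $z=\nabla u'$. Then*
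$$\begin{aligned}J(u')-J(u)-\langle\xi,u'-u\rangle={}&\alpha_T\|T(u'-u)\|^2+\alpha_S\sum_j(|y_j|-s_jy_j)\\&+\sum_xB_{|p(x)|}(|z(x)|)+\sum_x\big(|p(x)||z(x)|-p(x)\cdot z(x)\big),\end{aligned}\tag{7}$$
*and every summand is nonnegative. Let $\varphi(t)=t$ and $R>0$. If $\|y\|_\infty\le R$, the second term on the right is at least $Q_s(u'-u)/(2R)$. If $\max_x|z(x)|\le R$, the last two terms together are at least $Q_p(u'-u)/(2R)$.*

*Proof.* For (7), insert (6), expand the square, and use the description of subgradients in Section 2. For $\varphi(t)=t$ the contribution of a pixel is $|z|-p\cdot z$ with $|p|\le1$, and
$$|z|^2-(p\cdot z)^2\le2|z|\,(|z|-p\cdot z).$$
The matrix $I-p(x)p(x)^\top$ annihilates $\nabla u(x)$. Hence the left side does not change if $z$ is replaced by $\nabla(u'-u)(x)$. The $\ell^1$-term is the scalar case of this argument. $\square$

Let $u^*\in U^*$ and $e=u^{(\infty)}-u^*$. Applying (7) at $(u^{(\infty)},-\bar\eta)$ and at $(u^*,0)$ gives
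$$\varepsilon\|e\|\ge\Delta+\alpha_T\|Te\|^2,\qquad\Delta\ge\alpha_T\|Te\|^2.\tag{8}$$

**Theorem 1.** *Let $u^{(\infty)}$ be an accumulation point of (3) or (4), let $J(u^{(0)})\le E$, and let $u^*\in U^*$.*

1. *If $T^*T$ has smallest eigenvalue $\sigma>0$, then $\|u^{(\infty)}-u^*\|\le\varepsilon/(2\alpha_T\sigma)$.*
2. *Let $\varphi(t)=t$ and let $(s,r,p)$ be a dual triple for $(u^{(\infty)},-\bar\eta)$. Let $R>0$ bound $\|Su^*-g_S\|_\infty$ and $\max_x|\nabla u^*(x)|$, which is the case if $R\ge\max\{1,1/\alpha_S\}J(u^{(\infty)})$. If the form $2\alpha_T\|Tv\|^2+(Q_s(v)+Q_p(v))/(2R)$ has smallest eigenvalue $\mu>0$, then $\|u^{(\infty)}-u^*\|\le\varepsilon/\mu$.*
3. *Let $\varphi$ be positive on $(0,\infty)$ and satisfy (G$_q$). Then, with no further assumption on $S$ and $T$, there is $C$ depending only on $J$, $q$ and $E$ such that*
$$\operatorname{dist}(u^{(\infty)},U^*)\le C\varepsilon^{1/(q-1)},\qquad\Delta\le C\varepsilon^{q/(q-1)}.\tag{9}$$

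*Proof.* 1. By (8), $\varepsilon\|e\|\ge2\alpha_T\sigma\|e\|^2$.

2. Proposition 2 adds $(Q_s(e)+Q_p(e))/(2R)$ to the right side of the first inequality in (8). Hence $\varepsilon\|e\|\ge\mu\|e\|^2$.

3. Fix a minimizer $u^*$ and a dual triple $(s,r,p)$ for $(u^*,0)$. Let $Y_j=\{y\in\mathbb R:|y|=s_jy\}$. Let $Z_x=\{t\,p(x)/|p(x)|:t\in I_{|p(x)|}\}$ if $p(x)\ne0$, and $Z_x=\{0\}$ otherwise. These sets are polyhedra. Since $I_0=\{0\}$, the polyhedron
$$P=\{u:\ Tu=Tu^*,\ (Su-g_S)_j\in Y_j\text{ for all }j,\ \nabla u(x)\in Z_x\text{ for all }x\}$$
contains $u^*$. By (7) it is contained in $U^*$.

Now take $u'=u^{(\infty)}$ in (7). Each summand is at most $\Delta\le E$, and $z=\nabla u^{(\infty)}$ is bounded in terms of $E$. This gives $\|Te\|\le C\Delta^{1/2}$ and $\operatorname{dist}(y_j,Y_j)\le C\Delta$. By (G$_q$) it also gives $\operatorname{dist}(|z(x)|,I_{|p(x)|})\le C\Delta^{1/q}$. For a unit vector $\nu$ we have
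$$\big|z-|z|\nu\big|^2=2|z|\,(|z|-\nu\cdot z).\tag{10}$$
Using this with $\nu=p(x)/|p(x)|$ where $p(x)\ne0$, we get $\operatorname{dist}(z(x),Z_x)\le C\Delta^{1/q}$ for all $x$. Hoffman's lemma yields $\operatorname{dist}(u^{(\infty)},U^*)\le C\Delta^{1/q}$. Finally, (8) for the nearest minimizer gives $\Delta\le\varepsilon\operatorname{dist}(u^{(\infty)},U^*)$, and (9) follows. $\square$

*Remark 1.* The fourth alternative of [12, Theorem 1] is the bound $\|\hat\eta\|/(\alpha_T(2\sigma-\delta))$ for $\|T\|^2<\delta<2\sigma$. Item 1, which is the usual consequence of strong convexity, removes the upper restriction on $\delta$ and more than halves the constant. The third alternative of that theorem is the bound $\beta^2\|\hat\eta\|/(\gamma-\alpha_T\delta\beta^2)$, where $\beta$ is an a priori bound for $\|e\|$ and $\alpha_T\delta\beta^2<\gamma\le\Delta$. By (8) we have $\gamma\le\beta\|\hat\eta\|$, so this bound is never smaller than $\beta$.

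### 3.2 Estimates Independent of the Data

The constant in (9) may blow up as the data vary in a bounded set (Example 3). We now show that for the total variation this happens only for exceptional operators.

If (P) holds, let $\Lambda$ be the finite set of one-sided derivatives of $\varphi$ at the break points, with only the right derivative taken at 0. Otherwise let $\Lambda$ be the countable set of those $\lambda$ for which $I_\lambda$ has more than one point. We call a triple $(s,r,p)$ with $\|s\|_\infty\le1$ and $F(s,r,p)=0$ *degenerate* if some $v\in H\setminus\{0\}$ satisfies
$$\begin{gathered}Tv=0,\qquad(Sv)_j=0\ \text{ whenever }|s_j|<1,\\ \nabla v(x)=0\ \text{ whenever }|p(x)|\notin\Lambda,\qquad\nabla v(x)\in\mathbb R\,p(x)\ \text{ whenever }p(x)\ne0.\end{gathered}\tag{11}$$
The data $g_S,g_T$ do not occur in this definition. We consider two families of operators.

**(a)** The numbers $m_S,m_T$ with $m_S+m_T\ge1$ are fixed, and $(S,T)$ ranges over all pairs of matrices of these sizes.

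**(b)** Operators $S_0,T$ with $\ker S_0\cap\ker T=\{0\}$ are fixed, and $S=\operatorname{diag}(w)S_0$ with $w\in(0,\infty)^{m_S}$.

**Proposition 3.** *For Lebesgue almost every member of (a), all degenerate triples have $(s,r)=0$. For almost every member of (b), there is no degenerate triple. In both families almost every member satisfies $\ker S\cap\ker T\cap\ker\nabla=\{0\}$.*

*Proof.* Form product manifolds $\Sigma$ as follows. Each $s_j$ ranges over $\{-1\}$, $\{1\}$ or $\mathbb R$. The vector $r$ ranges over $\mathbb R^{m_T}$. Each $p(x)$ ranges over $\mathbb R^2$ or over a circle about 0 with radius in $\Lambda$, which is a point if the radius is 0. There are countably many such $\Sigma$, and they do not depend on $S$ and $T$.

Given a degenerate triple, choose $\Sigma$ with the factor $\{s_j\}$ wherever $|s_j|=1$, the circle through $p(x)$ wherever $|p(x)|\in\Lambda$, and full factors elsewhere. By (11), every tangent vector $(\dot s,\dot r,\dot p)$ at the triple satisfies
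$$\langle v,F(\dot s,\dot r,\dot p)\rangle=\alpha_S\langle Sv,\dot s\rangle+\langle Tv,\dot r\rangle+\langle\nabla v,\dot p\rangle=0.$$
Thus a degenerate triple is a zero of $F|_\Sigma$ at which the differential is not onto.

Now regard the operators as additional variables of $F$. In case (a) restrict to the open part of $\Sigma$ where $(s,r)\neq0$. Some row of $S$ or $T$ has a nonzero coefficient in (6), and varying that row produces every vector of $H$. In case (b) the range of the differential contains the range of $T^*$. It also contains the $j$th row of $S_0$: vary $s_j$ if its factor is $\mathbb R$, and $w_j$ otherwise. These vectors span $H$. In both cases the transversality theorem applies to each $\Sigma$, and we discard a countable union of null sets.

The last assertion is automatic in (b). In (a) it excludes only the proper subspace of pairs that annihilate the constants. $\square$

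**Theorem 2.** *Fix $N$, $\varphi$, $\alpha_S$ and $\alpha_T$. For almost every member of the family (a), and for almost every member of the family (b), the following holds.*

*Let $0<E_0\le E$. There is a function $\omega$ with $\omega(\varepsilon)\to\omega(0)=0$ as $\varepsilon\to0$ such that, for all data $g_S,g_T$ and all initial values with $E_0\le\min J$ and $J(u^{(0)})\le E$:*

1. *The minimizer $u^*$ is unique, and every accumulation point of (3) or (4) satisfies $\|u^{(\infty)}-u^*\|\le\omega(\varepsilon)$.*
2. *If $\varphi$ satisfies (P), then*
$$\|u^{(\infty)}-u^*\|\le C\varepsilon,\qquad J(u^{(\infty)})-J(u^*)\le C\varepsilon^2.$$

*Here $\omega$ and $C$ depend only on $S,T,\varphi,\alpha_S,\alpha_T,E_0,E$. One may take $E_0=0$ in case (b), and also in case (a) if $\varphi'(0+)>0$, in particular for the total variation.*

*Proof.* Fix operators with the properties in Proposition 3. Call $(g_S,g_T,u^*,u)$ admissible if $u^*$ minimizes the corresponding $J$ and $E_0\le J(u^*)\le J(u)\le E$. On admissible tuples the residuals and gradients of $u$ and $u^*$ are uniformly bounded. Since the three kernels intersect trivially, $\|u-u^*\|\le\beta$ for some constant $\beta$.

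We claim that, uniformly on admissible tuples, $\|u-u^*\|$ tends to zero with $J(u)-J(u^*)$, and that under (P)
$$\|u-u^*\|^2\le C\,(J(u)-J(u^*)).$$
The claim gives uniqueness. It also gives both estimates, because $\Delta\le\varepsilon\|e\|\le\beta\varepsilon$ by (8).

Suppose the claim fails. Then there are admissible tuples $(g_S^k,g_T^k,u_k^*,u_k)$, with functionals $J_k$, such that
$$\tau_k:=\|u_k-u_k^*\|\in(0,\beta],\qquad \tau_k^{-2}\big(J_k(u_k)-J_k(u_k^*)\big)\to0.$$
If (P) does not hold, we have in addition $\inf_k\tau_k>0$. Let $(s^k,r^k,p^k)$ be dual triples for $(u_k^*,0)$. They are bounded. After passing to a subsequence, they converge to a triple $(s,r,p)$ with $F(s,r,p)=0$, the gradients $\nabla u_k$ and $\nabla u_k^*$ converge, and $v_k=(u_k-u_k^*)/\tau_k$ converges to a unit vector $v$. Every summand in (7), taken with $u=u_k^*$ and $u'=u_k$, is $o(\tau_k^2)$. We verify (11).

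*Step 1: the data terms.* The first term of (7) gives $Tv=0$. If $|s_j|<1$, then $(Su_k^*-g_S^k)_j=0$ for large $k$. The $j$th summand is then at least $\alpha_S(1-|s_j^k|)\tau_k|(Sv_k)_j|$. As $\tau_k\le\beta$, it follows that $(Sv)_j=0$.

*Step 2: the lengths of the gradients.* Fix $x$ and write
$$\lambda_k=|p^k(x)|\to\lambda,\qquad\rho_k=|\nabla u_k(x)|\to\rho,\qquad\rho_k^*=|\nabla u_k^*(x)|\to\rho^*.$$
Then $\rho_k^*\in I_{\lambda_k}$, $\rho^*\in I_\lambda$ and $B_{\lambda_k}(\rho_k)=o(\tau_k^2)$. We show that
$$\lambda\notin\Lambda\quad\Longrightarrow\quad\rho_k-\rho_k^*=o(\tau_k).\tag{12}$$
If (P) does not hold, passing to the limit gives $\rho\in I_\lambda=\{\rho^*\}$, and (12) follows from $\inf_k\tau_k>0$. Under (P) there are two cases.

- If $\rho^*$ is a break point, then $\lambda$ lies strictly between the one-sided derivatives there, the left derivative at 0 being read as $-\infty$. For large $k$ we therefore have $\rho_k^*=\rho^*$ and $B_{\lambda_k}(t)\ge c|t-\rho_k^*|$, with $c>0$ independent of $k$.
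- Otherwise $\lambda=\varphi'(\rho^*)$, and the piece containing $\rho^*$ is not affine because $\lambda\notin\Lambda$. So $\varphi''$ has a positive lower bound near $\rho^*$. There are thus $c,c'>0$ such that, for large $k$, $B_{\lambda_k}(t)\ge c(t-\rho_k^*)^2$ when $|t-\rho_k^*|\le c'$. By convexity $B_{\lambda_k}(t)\ge cc'|t-\rho_k^*|$ for all other $t$.

Since $\rho_k$ and $\rho_k^*$ are bounded, in both cases $(\rho_k-\rho_k^*)^2$ is at most a constant times $B_{\lambda_k}(\rho_k)$. This proves (12).

*Step 3: the directions of the gradients.* If $\lambda>0$, put $\nu_k=p^k(x)/\lambda_k$, so that $\nabla u_k^*(x)=\rho_k^*\nu_k$. The last sum in (7) and the identity (10) give $\nabla u_k(x)=\rho_k\nu_k+o(\tau_k)$. Hence
$$\nabla v_k(x)=\frac{\rho_k-\rho_k^*}{\tau_k}\,\nu_k+o(1).$$
So $\nabla v(x)\in\mathbb R\,p(x)$, and by (12) $\nabla v(x)=0$ if $\lambda\notin\Lambda$.

If $\lambda=0\notin\Lambda$, then $\rho_k^*=o(\tau_k)$. Indeed, under (P) we have $\varphi'(0+)>0$ and $\rho_k^*=0$ for large $k$, and otherwise $\rho^*\in I_0=\{0\}$ and $\inf_k\tau_k>0$. Together with (12) this gives $\nabla v(x)=0$.

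*Step 4: conclusion.* We have shown that $(s,r,p)$ is degenerate. In case (b) this is a contradiction. In case (a) it forces $(s,r)=0$. Then $Su_k^*=g_S^k$ for large $k$, $Tu_k^*-g_T^k\to0$, and $\nabla^*p^k\to0$. The vector $\nabla^*p^k$ is orthogonal to the constants. Convexity and the discrete Poincaré inequality therefore give
$$\sum_x\varphi(|\nabla u_k^*(x)|)\le\langle p^k,\nabla u_k^*\rangle\le C_N\|\nabla^*p^k\|\sum_x|\nabla u_k^*(x)|.\tag{13}$$
Hence $J_k(u_k^*)\to0$, which is impossible if $E_0>0$.

It remains to treat $E_0=0$ with $\varphi'(0+)>0$. Since $\varphi(t)\ge\varphi'(0+)t$, (13) shows that $\nabla u_k^*=0$ for large $k$. Replace $p^k$ by the solution $\tilde p^k$ of least norm of $\nabla^*\tilde p^k=\nabla^*p^k$. Then $\tilde p^k\to0$, so $(s^k,r^k,\tilde p^k)$ is again a dual triple for $(u_k^*,0)$ when $k$ is large. Steps 1–3 apply to these triples, whose limit is zero. As $0\notin\Lambda$, they give $Sv=0$, $Tv=0$ and $\nabla v=0$. Thus $v=0$, a contradiction. $\square$

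*Remark 2.* The constant $C$ is obtained by compactness and may depend on $N$. For the total variation a linear bound can nevertheless be computed. Take the operators as in the proof, $E_0>0$ and $R=\max\{1,1/\alpha_S\}E$. Then there are $\varepsilon_0,\mu_0>0$, independent of the data, such that the eigenvalue in item 2 of Theorem 1 satisfies $\mu\ge\mu_0$ whenever $\varepsilon\le\varepsilon_0$. Otherwise a limit of dual triples and unit eigenvectors would satisfy $F(s,r,p)=0$, $Tv=0$ and $Q_s(v)=Q_p(v)=0$, which is (11) with $\Lambda=\{1\}$. This is excluded in case (b). In case (a), the argument leading to (13), applied to the accumulation points, would show that their energies tend to zero.

*Remark 3.* Case (a) remains true within the family $S=T$, with data $g_S=g_T$. Dual triples and their limits then satisfy $s_jr_j\ge0$. The coefficient $\alpha_Ss_j+r_j$ of the $j$th row in (6) thus vanishes only if $s_j=r_j=0$, and it suffices to prove Proposition 3 on the open set $\alpha_Ss+r\neq0$.

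*Remark 4.* The proofs use only a subgradient and a bound on the energy. By (5), the estimates therefore hold after finitely many iterations, for $v_i^{(n)}$ with $\varepsilon=\|\xi_i^{(n)}\|$.

If $\alpha_T=0$, then $M=0$ and (2) may have several solutions. For any choice of them, $J(v_i^{(n)})$ and $J(u^{(n)})$ have the same limit. By (5), some point with energy $J(u^{(\infty)})$ has a subgradient of norm $\|\hat\eta\|$. The proofs of (9) and of Theorem 2 bound the distance in terms of the energy gap alone. Applying them first to that point, which bounds $\Delta$, and then to $u^{(\infty)}$ gives both results with $\|\hat\eta\|$ in place of $\varepsilon$.

### 3.3 An Explicit Constant

For given data, most weightings make the $\ell^1$-term act like an additional quadratic term, whatever $\varphi$ is. The statement is in the spirit of the isolation lemma [16]. Its proof borrows the touching paraboloids of Jensen's lemma [2, Lemma A.3].

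Let $m=m_S\ge1$. Denote by $J_w$ the functional (1) with first term $\alpha_S\sum_jw_j|(Su-g_S)_j|$. For positive $w$ it is again of the form (1).

**Theorem 3.** *Let $\ker S\cap\ker T=\{0\}$. Fix the data, $R>0$ and $\theta,\kappa\in(0,1)$. Let $\mu>0$ be the smallest eigenvalue of*
$$\alpha_TT^*T+\frac{\alpha_S\theta\kappa}{4mR}\,S^*S.$$
*There is a set $W\subset[1,1+\theta]^m$ of volume at least $(1-\kappa)\theta^m$ with the following property. Let $w\in W$, let $u^*$ minimize $J_w$, and let $u^{(\infty)}$ be an accumulation point of (3) or (4) for $J_w$. If both lie in $\mathcal C=\{u:\|Su-g_S\|_\infty\le R\}$, as they do when $J_w(u^{(0)})\le\alpha_SR$, then*
$$\|u^{(\infty)}-u^*\|\le\varepsilon/\mu.$$

*Proof.* We may assume $\mathcal C\neq\emptyset$. Put $K=\alpha_SmR/(\theta\kappa)$ and $\rho(u)=(\alpha_S|(Su-g_S)_j|)_j$. On $\mathcal C$ the entries of $\rho(u)/K$ lie in $[0,\theta\kappa/m]$. For $w\in\mathbb R^m$ let $\Phi(w)=\min_{\mathcal C}J_w$. The minimum exists because $J_w-J$ is bounded on $\mathcal C$, and $\Phi$ is Lipschitz.

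Let $\mathcal K=[1+\theta\kappa/m,1+\theta]^m$. Let $W$ be the compact set of all $w$ that minimize $\Phi+\frac K2\|\cdot-c\|^2$ over $\mathbb R^m$ for some $c\in\mathcal K$. For such $w$ and $c$, all $u\in\mathcal C$ and all $d\in\mathbb R^m$,
$$J_w(u)+\langle d,\rho(u)\rangle\ge\Phi(w+d)\ge\Phi(w)+K\langle c-w,d\rangle-\tfrac K2\|d\|^2.$$
The choice $d=c-w-\rho(u)/K$ gives
$$J_w(u)-\Phi(w)\ge\frac1{2K}\|\rho(u)-K(c-w)\|^2.\tag{14}$$
Every minimizer $u_w$ of $J_w$ on $\mathcal C$ therefore satisfies $c=w+\rho(u_w)/K$. Hence $W\subset[1,1+\theta]^m$, and $w\mapsto c$ is a well defined map of $W$ onto $\mathcal K$.

Let $w,w'\in W$, $\rho=\rho(u_w)$ and $\rho'=\rho(u_{w'})$. Adding (14) for $(w,u_{w'})$ and for $(w',u_w)$ gives $\langle w-w',\rho'-\rho\rangle\ge\|\rho-\rho'\|^2/K$. It follows that
$$\|c-c'\|^2=\|w-w'\|^2+\tfrac2K\langle w-w',\rho-\rho'\rangle+\tfrac1{K^2}\|\rho-\rho'\|^2\le\|w-w'\|^2.$$
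A nonexpansive map does not increase volume. So the volume of $W$ is at least $\theta^m(1-\kappa/m)^m\ge(1-\kappa)\theta^m$.

Now let $w\in W$, $y=Su^{(\infty)}-g_S$ and $y^*=Su^*-g_S$, and take $s$ from a dual triple for $(u^*,0)$. Then
$$|y_j-y_j^*|^2=(|y_j|-|y_j^*|)^2+2|y_j^*|\,(|y_j|-s_jy_j).$$
We sum over $j$. The first part is estimated by (14), and the second by (7) for $J_w$, using $w_j\ge1$. This gives
$$\|Se\|^2\le\Big(\frac{2K}{\alpha_S^2}+\frac{2R}{\alpha_S}\Big)\Delta\le\frac{4mR}{\alpha_S\theta\kappa}\,\Delta.$$
By (8), $\varepsilon\|e\|\ge\mu\|e\|^2$. $\square$

## 4 Examples

If $u$ has a subgradient $\xi_i\in V_i^\perp$ for every $i$, then $u$ is a fixed point of (3) and (4), and $-\xi_i$ is a valid multiplier. We use this in Examples 1 and 3.

**Example 1: the constant in item 1 of Theorem 1 is optimal.** Let $N=2$, $\varphi(t)=t$, $m_S=0$, $T=I$ and $g_T=0$, so that $u^*=0$. Let $V_i$ consist of the images supported on $\{x_1=i\}$. Take the constant image $u=t$ with $0<2\alpha_Tt\le1$. The fields $p=\pm(2\alpha_Tt,0)1_{\{x_1=1\}}$ in (6) show that $4\alpha_Tt\,1_{\{x_1=i\}}\in\partial J(u)$ for $i=1,2$. Thus $u$ is a fixed point with $\bar\eta=-2\alpha_Tu$, and equality holds.

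**Example 2: inpainting with a constant independent of $N$.** Let $\varphi(t)=t$. Let $A\subset\{2,\dots,N-1\}^2$ be a set of missing pixels, no two of which lie in a common stencil $\{x,x+(1,0),x+(0,1)\}$. The choice $x_1\equiv x_2\pmod 3$ removes about a third of a large image. Let $S=T$ be the restriction to $\Omega\setminus A$. Then, for all data and every $R>0$ with $\max_x|\nabla u^{(\infty)}(x)|\le R$,
$$\|u^{(\infty)}-u^*\|\le\max\{5R,\,11/\alpha_T\}\,\varepsilon.$$

To prove this, take a dual triple for $(u^*,0)$ and a pixel $x\in A$. The field $\nabla1_{\{x\}}$ has the three nonzero values $(1,0)$, $(0,1)$ and $(-1,-1)$. Let $a_1,a_2,a_3$ be their scalar products with the corresponding values of $p$. Then $|a_1|,|a_2|\le1$ and $|a_3|\le\sqrt2$, and (6) gives $a_1+a_2+a_3=0$. Inspecting the vertices of this hexagon gives $\sum a_l^2\le6-2\sqrt2$. Hence
$$Q_p(1_{\{x\}})=4-\sum_l a_l^2\ge2\sqrt2-2>\tfrac45.$$
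The fields $\nabla1_{\{x\}}$, $x\in A$, have disjoint supports. Therefore
$$\tfrac45\|1_Ae\|^2\le Q_p(1_Ae)\le2Q_p(e)+16\|Te\|^2,$$
and so $\|e\|^2\le\frac52Q_p(e)+21\|Te\|^2$. On the other hand, (8) and Proposition 2 at $(u^*,0)$ give $\varepsilon\|e\|\ge2\alpha_T\|Te\|^2+Q_p(e)/(2R)$. The estimate follows.

**Example 3: necessity of (G$_q$) and of the exceptional set.** Let $N=2$, $m_T=0$ and $\alpha_S=1$. Let $V_i$ consist of the images supported on $\{x_2=i\}$. For $\lambda,\vartheta\ge0$ and $K,R>0$ consider
$$J(u)=K\big(|u_{11}|+|u_{12}-\vartheta|+|u_{22}-u_{21}-\vartheta|\big)+2\lambda|u_{21}-R|+\sum_x\varphi(|\nabla u(x)|).$$
The parameters $\vartheta$ and $R$ enter only through $g_S$. The bracket vanishes exactly on the line $u_t=td+\vartheta1_{\{x_2=2\}}$, where $d=1_{\{x_1=2\}}$. On this line
$$f(t):=J(u_t)=\varphi\big(\sqrt{t^2+\vartheta^2}\big)+\varphi(|t|)+\varphi(\vartheta)+2\lambda|t-R|.$$

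At $u_t$ the subdifferential of the bracket is a fixed neighbourhood of 0 in $d^\perp$. The remaining part $J_0$ of $J$ is Lipschitz, uniformly in $\vartheta$ and $R$. Every $b\in\partial f(t)$ equals $\langle\xi_0,d\rangle$ for some $\xi_0\in\partial J_0(u_t)$, and $b1_{\{(2,i)\}}-\xi_0$ is a uniformly bounded element of $d^\perp$. We can therefore fix $K$, depending only on $\varphi$ and $\lambda$, so large that all minimizers lie on the line and $b1_{\{(2,i)\}}\in\partial J(u_t)$ for $i=1,2$. Every $u_t$ is then a fixed point with $\varepsilon=|b|/\sqrt2$.

First let $\varphi$ be positive on $(0,\infty)$, and suppose that (9) holds for all coercive functionals (1) with this $\varphi$. Given $\lambda$ with $I_\lambda\ne\emptyset$, take $\vartheta=0$ and $R>\min I_\lambda$. The minimizers of $f$ form the set $I_\lambda\cap[0,R]$, and $f'=2B_\lambda'$ almost everywhere on $(0,R)$. So (9) gives $|B_\lambda'(t)|\ge c\operatorname{dist}(t,I_\lambda)^{q-1}$ almost everywhere on that interval. Integrating from the nearest point of $I_\lambda$ gives (G$_q$). Thus, among such $\varphi$, condition (G$_q$) is necessary and sufficient for item 3 of Theorem 1.

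Now let $\varphi(t)=t$, $\lambda=R=1$ and $0<\vartheta\le1$. On $(0,1)$ we have $f'(t)=t/\sqrt{t^2+\vartheta^2}-1<0$, and $f$ increases strictly for $t>1$. So $u^*=u_1$ is the only minimizer. The fixed point $u_{1/2}$ satisfies
$$2\le\min J\le J(u_{1/2})\le4,\qquad\varepsilon\le\sqrt2\,\vartheta^2,\qquad\|u_{1/2}-u^*\|=1/\sqrt2.$$
The operator $S$ is invertible and does not depend on $\vartheta$. Letting $\vartheta\to0$ shows that no function $\omega$ as in Theorem 2 exists for it. Hence "almost every" cannot be replaced by "every" in either family.
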